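# The Value of Derivative Accuracy for Neural Operator Surrogates in Solving Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for iterative regularisation with a learned forward map add the derivative error of the surrogate to the noise level $\delta$. We determine, up to logarithmic factors, how much of this term is unavoidable in the worst case. The solution lies in a known ball, and the derivative of the forward map is dominated by a known compact operator. The surrogate has uniform value error $\varepsilon$ and is accessed through its values and derivatives.

Suppose that the tangential cone condition holds with a constant below one, and that the derivative error is dominated by a smaller compact operator with eigenvalues $s_d$. Then the best residual reachable with polynomially many evaluations is $\delta+\min_d(\varepsilon\sqrt d+s_d)$. A randomly smoothed Landweber iteration attains it. Deterministic methods with $N$ evaluations cannot go below the order of $s_{O(\log N)}$, however small $\varepsilon$ is. We also find the optimal level when the cone condition holds only at the solution and the derivative error is bounded in operator norm.

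For polynomially decaying spectra, under the full cone condition and conditional stability, value accuracy alone yields the white-noise reconstruction rate. Exact derivatives along prescribed directions improve this rate only when their number exceeds an explicit threshold. Unless NP = RP, a weaker lower bound holds for polynomial-time methods that can read a circuit for the surrogate.

## 1. Introduction

Identifying a parameter in a partial differential equation by an iterative method takes many forward and adjoint solves. A neural operator makes these steps cheap, but it introduces errors in both the residual and the search direction. Derivative-informed training (O'Leary-Roseberry et al., 2024) reduces the second error at a considerable offline cost. Recent analyses support this practice with upper bounds that contain the derivative error (Behroozi et al., 2026; Park et al., 2026). Such bounds do not tell us whether a different inversion method could do without derivative accuracy.

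Our starting point is the work of Gai, Iglesias, Lu and Werner (2026). They apply a compactly preconditioned Landweber iteration to a surrogate with uniform value error $\varepsilon$ and uniform weighted derivative error $\varepsilon_D$. Under a cone condition at the solution, and with the a priori radius scaled to one, their iteration reaches a residual of order
$$
\delta+\varepsilon+\varepsilon_D. \tag{1}
$$
In their experiments, however, supervising derivatives along a small set of directions left the best reconstructions almost unchanged. Moreover, an exhaustive search reaches the level $\delta+\varepsilon$ with no derivatives at all. Derivative accuracy can therefore matter only through the cost of inversion. We ask what should replace (1) when every method with polynomially many surrogate evaluations is allowed.

Related questions have been studied in finite-dimensional optimisation. For uniformly perturbed convex functions, Belloni et al. (2015) give an algorithm, Singer and Vondrák (2015) give lower bounds, and Risteski and Li (2016) identify the tolerable error on a Euclidean ball. An amplification of uniform errors by $\sqrt d$ is known for misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). Beyond convexity, Lee and Valiant (2016) minimise star-convex functions from highly accurate values, and Zhang et al. (2017) bound Langevin hitting times under uniform perturbations. In our setting the misfit is nonconvex, the problem is ill-posed, and partial derivative information is available.

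The paper makes the following contributions.

- We prove lower bounds for all randomised and all deterministic methods that use surrogate values and derivatives (Section 3).
- We construct a smoothed Landweber iteration that matches the randomised bound under the classical cone condition, for every cone constant $\eta<1$. It learns the shape of its smoothing from the surrogate (Section 4).
- We determine the optimal level under the weaker cone condition of Gai et al. (Section 5).
- We derive optimal reconstruction rates and the number of supervised directions needed to improve them (Section 6).

As an illustration, suppose that the operator dominating the forward derivative has eigenvalues $j^{-p}$ with $p>1/2$, and that $\delta+\varepsilon\le1$ and $\varepsilon_D\le1$. Up to constants and logarithms, the optimal residuals at polynomial cost are then the following.

| Methods | Cone condition for all pairs | Cone condition at the solution |
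|---|---|---|
| Deterministic | $\delta+\varepsilon+\varepsilon_D$ | $\delta+\varepsilon+\varepsilon_D$ |
| Randomised | $\delta+\varepsilon+\min\{\varepsilon_D,\varepsilon^{\frac{2p}{2p+1}}\}$ | $\delta+\varepsilon+\min\{\varepsilon_D,\varepsilon^{\frac{2p+1}{2p+3}}\}$ |

Section 7 discusses limitations. The two appendices prove the theorem of Section 5.

## 2. Surrogate inversion with a budget of evaluations

Let $X$ and $Y$ be infinite-dimensional separable real Hilbert spaces. Write $\mathbb B_R$ for the closed ball of radius $R$ about $0$ in $X$, and $P_V$ for the orthogonal projection onto a subspace $V$.

Let $B$ be a compact, self-adjoint, nonnegative operator on $X$, with orthonormal eigenbasis $(\phi_j)$ and eigenvalues $b_1\ge b_2\ge\cdots$. Set $X_d=\operatorname{span}\{\phi_1,\dots,\phi_d\}$. Throughout,
$$
\varepsilon>0,\qquad \delta\ge0,\qquad \delta+\varepsilon\le b_1,\qquad 0<\eta<1,\qquad \gamma:=1-\eta .
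$$

**Assumption 2.1 (Forward problem).** The map $F$ is continuously differentiable near $\mathbb B_4$, and $\|DF(m)h\|\le\|Bh\|$ for $m\in\mathbb B_4$ and $h\in X$. The solution satisfies $m^\dagger\in\mathbb B_1$, and $\|y^\delta-y^\dagger\|\le\delta$ for $y^\dagger=F(m^\dagger)$.

**Assumption 2.2 (Surrogate).** The Borel maps $G:\mathbb B_4\to Y$ and $J:\mathbb B_4\to\mathcal L(X,Y)$ satisfy
$$
\|G(m)-F(m)\|\le\varepsilon,\qquad \|(J(m)-DF(m))h\|\le\|Sh\|
$$
for all $m$ and $h$. Here $S$ is a known bounded, self-adjoint, nonnegative operator.

**Remark 2.3.** In the setting of Gai et al., $X$ is the space $\mathcal M_C$ induced by the preconditioner $C$. We have moved the initial guess to $0$ and scaled the initial error bound $\rho$ to one, and we impose the hypotheses on a ball larger by a fixed factor. If $L$ bounds the derivative in the ambient norm, one may take $B=L\rho C^{1/2}$. Their derivative bound is $S=\varepsilon_DI$, with $\varepsilon_D=\rho\,\varepsilon_{D,C}$.

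The intended choice is $J=DG$, and all our lower bounds on the number of evaluations use it. A method may also discard the derivative, which amounts to taking $J=0$ and $S=B$.

**Assumption 2.4 (Nonlinearity).** The inequality
$$
\|F(m')-F(m)-DF(m)(m'-m)\|\le\eta\|F(m')-F(m)\|
$$
holds in one of two senses:

- **(TCC)** for all $m,m'\in\mathbb B_4$;
- **(TCC†)** for all $m\in\mathbb B_4$ and $m'=m^\dagger$.

The first is the condition of Hanke, Neubauer and Scherzer (1995). The second is the one used by Gai et al. Let $\mathcal P(S)\subset\mathcal P^\dagger(S)$ be the corresponding classes of instances $(F,G,J,m^\dagger,y^\delta)$.

A *method with budget $N\ge1$* knows the class and $y^\delta$. It evaluates $(G,J)$ at no more than $N$ adaptively chosen points of $\mathbb B_4$, possibly using randomness, and returns $\widehat m\in\mathbb B_4$. Define
$$
\mathfrak R_N(\mathcal P)=\inf_{\text{methods}}\ \sup_{\mathcal P}\ \mathbb E\|F(\widehat m)-y^\dagger\|,
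$$
and let $\mathfrak R_N^{\rm det}$ be the same quantity for deterministic methods.

Put $q(\Delta)=\#\{j:b_j>\Delta\}$. We say that a level $\Delta$ is *attained at polynomial cost* if a method with budget $C_0(1+q(\Delta)+b_1/\Delta)^{C_0}$ has expected residual at most $C_\eta\Delta$ on the whole class. Here $C_0$ is absolute and $C_\eta$ depends only on $\eta$. Finally, set
$$
\ell=10\log(N+2),\qquad d_N=\lceil144\,\ell/\eta^2\rceil .
$$

## 3. Lower bounds for arbitrary inversion methods

For compact $S$ with eigenvalues $s_1\ge s_2\ge\cdots$, define
$$
\Lambda_S(\varepsilon)=\min_{d\ge1}\bigl(\varepsilon\sqrt d+s_d\bigr). \tag{2}
$$

### 3.1 Methods that evaluate the surrogate

We hide a random direction from the method, as do Singer and Vondrák (2015) and Risteski and Li (2016).

**Lemma 3.1 (Hidden direction).** Let $w$ be uniform on the unit sphere of a $d$-dimensional subspace $V$, and let $\theta_0=\sqrt{\ell/d}$. Fix $m_0=0$ and $m_1,\dots,m_{N+1}\in X$. With probability at least $1/2$,
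$$
|\langle w,m_i-m_j\rangle|\le\theta_0\|P_V(m_i-m_j)\|\quad\text{for all }i,j. \tag{3}
$$

*Proof.* By the spherical cap estimate (Ball, 1997, Lemma 2.2), each inequality fails with probability at most $2e^{-d\theta_0^2/2}=2(N+2)^{-5}$. Take a union bound. ∎

We use the lemma as follows. Run a method, with its random seed fixed, on data and a decoy surrogate that do not depend on $w$. Let $m_1,\dots,m_{N+1}$ be its evaluation points and its output. If (3) forces the actual surrogate to have the same values and derivatives as the decoy at these points, then the actual run returns the same output.

**Theorem 3.2 (Unavoidable residual).** Suppose $\|Sh\|\le\|Bh\|$ for all $h$. Then, for every $N$,

1. $\mathfrak R_N(\mathcal P(S))\ge\delta+\varepsilon$;
2. $\mathfrak R_N(\mathcal P(S))\ge\Lambda_S(\varepsilon)/(144\sqrt\ell)$;
3. $\mathfrak R_N^{\rm det}(\mathcal P(S))\ge s_{d_N}/4$.

The first two bounds already hold for affine forward maps.

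*Proof.* Identify $Y$ with $X\oplus\mathbb R$.

*Part 1.* Choose $j$ with $b_j\ge\delta+\varepsilon$. Let $G(m)=(Bm,0)$ and $y^\delta=0$, and consider
$$
F_\pm(m)=(Bm\mp\varepsilon\phi_j,0),\qquad m^\dagger_\pm=\pm(\delta+\varepsilon)\phi_j/b_j. \tag{4}
$$
The two instances give the method identical information. The residuals $\|B(\widehat m-m^\dagger_\pm)\|$ add up to at least $2(\delta+\varepsilon)$.

*A common construction.* Let $\widetilde B$ be self-adjoint and equal to $\beta I$ on a $d$-dimensional subspace $V$. For a unit vector $w\in V$ and a function $\tau:X\to\mathbb R$, put
$$
F_\tau(m)=\bigl(\widetilde Bm-\beta\tau(m)w,\ \beta\tau(m)\bigr).
$$
The decoy is $F_0$ and the data are $y^\delta=(0,\beta)$. If $\tau(w)=1$, then $m^\dagger=w$ solves $F_\tau(m)=y^\delta$ exactly. For $t(m)=\langle w,m\rangle$, the map $F_t$ is linear and $\|F_th\|=\|\widetilde Bh\|$.

For $\theta>0$, choose $T_\theta\in C^1(\mathbb R)$ that vanishes on $[-\theta,\theta]$ and satisfies $0\le T_\theta'\le1$ and $|T_\theta(u)-u|\le2\theta$. We take $F=F_\tau$, $G=F_{T_\theta\circ\tau}$ and $J=DG$. Then
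$$
\|G-F\|\le3\beta\theta,\qquad \|(J-DF)h\|\le\sqrt2\,\beta\,|D\tau\,h|. \tag{5}
$$
Wherever $|\tau|\le\theta$, the surrogate agrees with the decoy to first order. If $\theta\le1/2$, the residual at such a point is at least $\beta/2$.

*Part 2.* Let $d+1$ be the first index with $\varepsilon\sqrt{d+1}\ge s_{d+1}$. Then $\Lambda_S(\varepsilon)\le2\varepsilon\sqrt{d+1}$, so Part 1 suffices if $d<64\ell$.

Otherwise let $V$ be spanned by the first $d$ eigenvectors of $S$, and set
$$
\beta=\tfrac1{12}\varepsilon\sqrt{d/\ell}\le s_d/2,\qquad \widetilde B=\beta P_V,\qquad \tau=t,\qquad \theta=4\theta_0\le\tfrac12 .
$$
Since $2\beta\|P_Vh\|\le\|Sh\|\le\|Bh\|$, estimate (5) shows that the instance belongs to $\mathcal P(S)$. On the event (3), we have $|t(m_i)|\le\theta$ for all $i$. The expected residual, averaged over $w$, is therefore at least $\beta/4\ge\Lambda_S(\varepsilon)/(144\sqrt\ell)$.

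*Part 3.* Take $d=d_N$, so that $\theta_0\le\eta/12$. Define $V$ as before, and let $\beta=s_d/2$ and $\widetilde B=\beta P_V$. We may assume $\beta>0$. Put $\theta=\min\{1/2,\varepsilon/(3\beta)\}$. The points $m_i$ are now deterministic, so we can fix $w$ satisfying (3).

Assign the value $t(m_i)$ to $P_Vm_i$ and the value $0$ to $w$. This assignment is $2\theta_0$-Lipschitz, by (3) and the inequality
$$
\|P_Vm_i-w\|\ge(1-\theta_0^2)^{1/2}\|P_Vm_i\|.
$$
Extend it to $V$ with the same Lipschitz constant, mollify on a sufficiently small scale, and subtract a constant. We obtain a smooth $2\theta_0$-Lipschitz function $\nu$ with $\nu(w)=0$ and $|\nu(P_Vm_i)-t(m_i)|\le\theta$.

Let $\tau=t-\nu\circ P_V$. Then $\tau(w)=1$ and $|\tau(m_i)|\le\theta$. Moreover,
$$
\|(DF(m)-F_t)h\|\le3\theta_0\|F_th\|.
$$
Integrating along segments gives (TCC) with constant $6\theta_0/(1-3\theta_0)\le\eta$. Both $\|DF(m)h\|$ and the derivative error in (5) are at most $2\beta\|P_Vh\|\le\|Sh\|$. The instance is thus admissible, and its residual is at least $\beta/2$. ∎

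### 3.2 Methods that read the surrogate

A formula for the surrogates above would reveal $w$, and in practice the weights of a network are known. The next result shows that access to such a description does not remove the obstruction.

A *circuit surrogate* is a Boolean circuit that reads finitely many coordinates of $m$, rounded towards zero on a dyadic grid, and returns a rational value $G(m)$. The use of list-decodable codes to encode witnesses follows Kumar and Sivakumar (1999).

**Proposition 3.3.** Let $b_j=j^{-p}$ with rational $p>0$, and let $\alpha>4p/(4p+1)$. Consider scalar linear maps satisfying Assumption 2.1, with exact rational data and a circuit surrogate of uniform error at most $\varepsilon$. Suppose that, for all small $\varepsilon$, a randomised algorithm finds with probability at least $1/2$ a point of $\mathbb B_4$ with residual at most $\varepsilon^\alpha$. If its running time is polynomial in the input size and $1/\varepsilon$, then NP = RP.

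*Proof.* By Valiant and Vazirani (1986), it suffices to find, in randomised polynomial time, the solution $a^*\in\{0,1\}^k$ of a uniquely satisfiable formula. We may assume that $k$ is large.

Fix a large integer $u$. Let $n$ be a power of $4$ with $k^u\le n\le4k^u$, and let $d=n^2$. Index $\phi_1,\dots,\phi_d$ by $\mathbb F_n^2$. For $a\in\{0,1\}^k$, let $P_a$ be the polynomial with coefficient vector $a$, and define the unit vector
$$
w_a=n^{-1/2}\sum_{i\in\mathbb F_n}\phi_{(i,P_a(i))}.
$$

Given nonnegative integer weights $x_{i,c}$, the algorithm of Guruswami and Sudan (1999) lists all polynomials $P$ of degree at most $k$ with $\sum_ix_{i,P(i)}>(k\sum x_{i,c}^2)^{1/2}$. Its running time is polynomial in $n$ and the total weight.

For $m\in\mathbb B_4$, round the first $d$ coordinates towards zero to multiples of $1/d$, obtaining $\tilde m$. Decoding the positive and negative parts of $d\tilde m$ lists every $a$ with $|\langle w_a,\tilde m\rangle|>4\sqrt{k/n}$.

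Let $\beta\in(d^{-p}/2,d^{-p}]$ be a power of two. The circuit returns $\beta\langle w_a,\tilde m\rangle$ if a listed $a$ satisfies the formula, and returns zero otherwise. It can be built in polynomial time without knowing $a^*$. It approximates $F(m)=\beta\langle w_{a^*},m\rangle$ within
$$
\varepsilon=5\beta\lceil\sqrt k\rceil/\sqrt n\asymp n^{-2p-1/2+1/(2u)}.
$$
Take $m^\dagger=w_{a^*}$, so that $y^\dagger=\beta$. For sufficiently large $u$ and $k$, we have $\varepsilon^\alpha\le\beta/2$. A successful output then satisfies $\langle w_{a^*},\widehat m\rangle\ge1/2$, and decoding it yields $a^*$. ∎

## 4. Smoothed surrogate Landweber regularisation

Write $R(m)=G(m)-y^\delta$. For an operator $\widehat A$ approximating the derivative, we use the projected step
$$
m_+=\operatorname{Proj}_{\mathbb B_1}\bigl(m-\omega\widehat A^*R(m)\bigr),\qquad \omega=\gamma/(8b_1^2). \tag{6}
$$

### 4.1 Descent with an inexact derivative

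The following is the standard Landweber estimate. Its second statement is the level (1) of Gai et al. in our notation.

**Lemma 4.1 (Monotonicity).** Let $m,m^*\in\mathbb B_1$ and $\|\widehat A\|\le2b_1$. Suppose
$$
\|\widehat A(m-m^*)-R(m)\|\le(1-\gamma/2)\|R(m)\|. \tag{7}
$$
Then
$$
\|m_+-m^*\|^2\le\|m-m^*\|^2-\frac{\gamma^2}{16b_1^2}\|R(m)\|^2 .
$$
Consequently, every $\Delta\ge\delta+\varepsilon+\varepsilon_D$ is attained on $\mathcal P^\dagger(\varepsilon_DI)$ at polynomial cost by a deterministic method.

*Proof.* By (7), $\langle\widehat A(m-m^*),R\rangle\ge\gamma\|R\|^2/2$. Expand the square in (6) and use nonexpansiveness of the projection.

For the second statement, return $0$ if $\Delta\ge b_1$. Otherwise start at $0$ and use $\widehat A=J(m)$. Condition (TCC†) gives $\|J(m)(m-m^\dagger)-R\|\le\eta\|R\|+2\Delta$. Hence (7) holds with $m^*=m^\dagger$ until $\|R\|\le4\Delta/\gamma$, which takes at most $(b_1/\Delta)^2$ steps. ∎

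### 4.2 Estimating an averaged derivative

For the rest of this section, assume (TCC), let $S$ be compact, and fix $\Delta\ge\delta+\Lambda_S(\varepsilon)$. Put
$$
\kappa=\gamma^3/48,\qquad K=480/(\gamma^2\kappa),\qquad \varrho_*=64K\Delta/\gamma .
$$
If $b_1<\varrho_*$, the output $0$ is accurate enough. We therefore assume $b_1\ge\varrho_*$.

We work in $X_q$, where $q=q(\Delta)$. Define
$$
m^*=P_{X_q}m^\dagger,\qquad y^*=F(m^*),\qquad f(m)=\|F(m)-y^*\|,\qquad A=DF(m^*).
$$
Since $\|y^*-y^\dagger\|\le b_{q+1}\le\Delta$,
$$
\|R(m)-(F(m)-y^*)\|\le2\Delta. \tag{8}
$$

Let $d$ attain the minimum in (2). Let $\mathcal T\subset X_q$ consist of the vectors orthogonal to the first $d-1$ eigenvectors of $S$. Its codimension in $X_q$ is some $k<d$, and the derivative error on $\mathcal T$ is at most $s_d$.

We use $J$ on $\mathcal T$ and surrogate values on a complement of $\mathcal T$. The complement has to change during the iteration, because an error with a small residual can have orthogonal components with large residuals.

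Let $\langle\cdot,\cdot\rangle_Q$ be an inner product on $X_q$ with $|h|_Q\ge\|h\|$. Let $\mathcal H$ be the $Q$-orthogonal complement of $\mathcal T$, and let $\Pi$ be the $Q$-orthogonal projection onto $\mathcal H$. Draw $\xi$ and $\zeta$ uniformly from the $Q$-unit sphere and the $Q$-unit ball of $\mathcal H$, respectively. If $k=0$, set both to zero. For $m\in\mathbb B_1\cap X_q$, define
$$
\mathsf Ah=k\langle\xi,h\rangle_Q\,R(m+\xi)+J(m+\zeta)(I-\Pi)h. \tag{9}
$$
The first term is the sphere estimator of Flaxman et al. (2005), in the ellipsoidal form of Saha and Tewari (2011).

**Lemma 4.2 (Estimation error).** Let $\widehat A$ be the mean of $n$ independent copies of $\mathsf A$, and let $\bar A=\mathbb E\,DF(m+\zeta)$. Except with probability at most $49q^2b_1^2/(n\Delta^2)$,
$$
\|(\widehat A-\bar A)h\|\le2\Delta|h|_Q\quad\text{for all }h\in X_q. \tag{10}
$$

*Proof.* The divergence theorem gives $k\,\mathbb E[\langle\xi,h\rangle_QF(m+\xi)]=\bar A\Pi h$. The constant $y^\delta$ contributes zero by symmetry. Since $k\,\mathbb E\langle\xi,h\rangle_Q^2=|\Pi h|_Q^2$, we obtain
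$$
\|(\mathbb E\mathsf A-\bar A)h\|\le\varepsilon\sqrt k\,|\Pi h|_Q+s_d\|(I-\Pi)h\|\le\Delta|h|_Q .
$$
Also $\|R(m+\xi)\|\le5b_1$, and $J$ has norm at most $2b_1$ on $\mathcal T$. Thus $\mathsf A:(X_q,Q)\to Y$ has Hilbert–Schmidt norm at most $7qb_1$. Chebyshev's inequality in that norm completes the proof. ∎

The next lemma shows that averaging derivatives preserves their size in every direction, up to the residual level.

**Lemma 4.3 (Averaged derivatives).** Let $x\in\mathbb B_4$ be random with $f(x)\le\sigma$ almost surely. Then, for all $h$,
$$
\tfrac\gamma2\|Ah\|-2\sigma\|h\|\le\|\mathbb E\,DF(x)h\|\le\tfrac2\gamma\|Ah\|+2\sigma\|h\|.
$$

*Proof.* By homogeneity, assume $\|h\|=1$. Apply (TCC) at $x$ with endpoints $m^*+h$ and $m^*$, and subtract. This gives
$$
\|DF(x)h-(F(m^*+h)-y^*)\|\le\eta f(m^*+h)+2\sigma .
$$
The same bound holds for the mean. Its norm therefore lies between $\gamma f(m^*+h)-2\sigma$ and $2f(m^*+h)+2\sigma$. Finally, (TCC) at $m^*$ gives $\gamma f(m^*+h)\le\|Ah\|\le2f(m^*+h)$. ∎

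### 4.3 The iteration and its optimality

Start with $m=0$, $\varrho=b_1$ and $|h|_Q=2\|h\|/\kappa$. In each pass, compute $R(m)$ and a fresh estimate $\widehat A$ with $n=\lceil147q^2(b_1/\Delta)^5\rceil$. Then do one of the following.

1. If $\|R(m)\|>\varrho$, perform the step (6). The adjoint is taken in the original inner product.
2. If $\|R(m)\|\le\varrho$ and $\varrho<2\varrho_*$, return $m$.
3. Otherwise replace the norm by
$$
|h|_Q=\frac{60}{\gamma\kappa}\bigl(\varrho^{-2}\|\widehat Ah\|^2+\|h\|^2\bigr)^{1/2}, \tag{11}
$$
and then halve $\varrho$.

After $\lfloor3(b_1/\Delta)^2\rfloor$ passes, return the current iterate in any case. The idea of refining a quadratic form along a decreasing regularisation parameter also appears in spectral sparsification (Kapralov et al., 2014).

**Theorem 4.4 (Optimal level under the cone condition).** Let $S$ be compact. Every $\Delta\ge\delta+\Lambda_S(\varepsilon)$ is attained on $\mathcal P(S)$ at polynomial cost, with expected residual at most $C_0\gamma^{-6}\Delta$.

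If also $\|Sh\|\le\|Bh\|$ for all $h$, then no method with budget $N$ improves on $\delta+\Lambda_S(\varepsilon)$ by more than a factor of order $\sqrt{\log(N+2)}$.

*Proof.* The last statement is Theorem 3.2. By Lemma 4.2, estimate (10) holds in every pass except with probability $\Delta/b_1$. Every iterate has residual at most $2b_1$, so this exception contributes at most $2\Delta$ to the expectation. We now assume (10) in every pass.

Put $\|h\|_\varrho=\|Ah\|/\varrho+\|h\|$. We prove by induction that
$$
\kappa^{-1}\|h\|_\varrho\le|h|_Q\le K\|h\|_\varrho. \tag{12}
$$
This holds initially, since $\|A\|\le b_1$. Throughout, $\varrho_*\le\varrho\le b_1$. Given (12), estimate (10) implies
$$
\|(\widehat A-\bar A)h\|\le\tfrac\gamma{32}\bigl(\|Ah\|+\varrho\|h\|\bigr), \tag{13}
$$
and in particular $\|\widehat A\|\le2b_1$.

By (12), we also have $\|A\zeta\|\le\kappa\varrho$ and $\|\zeta\|\le\kappa$. Condition (TCC) and Lemma 4.3 with $x=m$ therefore give
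$$
\|F(m+\zeta)-F(m)\|\le\gamma^{-1}\|DF(m)\zeta\|\le\tfrac\gamma{24}\bigl(\varrho+f(m)\bigr). \tag{14}
$$

*Descent.* Suppose $\|R\|>\varrho$, and let $e=m-m^*$. Apply (TCC) at $m+\zeta$ with endpoints $m$ and $m^*$, subtract, and average. By (14),
$$
\|\bar Ae-(F(m)-y^*)\|\le\eta f(m)+\tfrac\gamma{12}\bigl(\varrho+f(m)\bigr).
$$
By (8), $f(m)\le\|R\|+2\Delta\le2\|R\|$. Hence $\|Ae\|+\varrho\|e\|\le6\|R\|$. Combining these bounds with (8) and (13) yields
$$
\|\widehat Ae-R\|\le\bigl(\eta+\tfrac\gamma4+\tfrac{3\gamma}{16}\bigr)\|R\|+4\Delta\le(1-\gamma/2)\|R\| .
$$
By Lemma 4.1, the step decreases $\|e\|^2$ by at least $\Delta^2/b_1^2$.

*Change of norm.* Suppose $\|R\|\le\varrho$. Then $f(m)\le2\varrho$, and (14) gives $f(m+\zeta)\le3\varrho$. Lemma 4.3 and (13) show that
$$
\tfrac\gamma4\|Ah\|-7\varrho\|h\|\le\|\widehat Ah\|\le\tfrac3\gamma\|Ah\|+7\varrho\|h\|.
$$
Write $\mathcal N(h)$ for the square root in (11). It follows that
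$$
\|h\|_{\varrho/2}\le\gamma^{-1}\bigl(8\|\widehat Ah\|/\varrho+58\|h\|\bigr)\le\tfrac{60}\gamma\mathcal N(h),
\qquad
\mathcal N(h)\le\tfrac8\gamma\|h\|_{\varrho/2}.
$$
Thus the new norm satisfies (12) at level $\varrho/2$, with the same constants.

*Stopping.* Initially $\|e\|\le1$. There are therefore at most $(b_1/\Delta)^2$ descent steps and at most $\log_2(b_1/\Delta)$ halvings. The iteration stops by rule 2, with true residual at most $2\varrho_*+\Delta$. It uses $O(q^2(b_1/\Delta)^7)$ evaluations. ∎

**Corollary 4.5 (Operator-norm derivative error).** On $\mathcal P(\varepsilon_DI)$, the level
$$
\delta+\varepsilon+\min\{\varepsilon_D,\Lambda_B(\varepsilon)\}
$$
is attained at polynomial cost and is optimal up to a factor $O(\sqrt\ell)$. For deterministic methods, the level (1) is optimal up to constants on both $\mathcal P(\varepsilon_DI)$ and $\mathcal P^\dagger(\varepsilon_DI)$, as long as $b_{d_N}\ge\varepsilon_D$.

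*Proof.* For the upper bounds, use Lemma 4.1, or use Theorem 4.4 with $J=0$ and $S=B$. For the lower bounds, apply Theorem 3.2 with $S\phi_j=\min\{\varepsilon_D,b_j\}\phi_j$. ∎

## 5. The cone condition at the solution only

Lemma 4.3 uses the cone condition at pairs of points away from the solution. Under (TCC†) the optimal level is different. Define
$$
\bar b_n=\Bigl(n^{-2}\sum_{j=n+1}^{n+n^2}b_j^2\Bigr)^{1/2},\qquad
\Lambda^\dagger(\varepsilon)=\min_{n\ge1}\bigl(\varepsilon n+\bar b_n\bigr).
$$

**Theorem 5.1 (Optimal level under (TCC†)).**

1. Under Assumptions 2.1 and 2.2 and (TCC†), every $\Delta\ge\delta+\Lambda^\dagger(\varepsilon)$ is attained at polynomial cost using only values of $G$.
2. On $\mathcal P^\dagger(\varepsilon_DI)$, the level $\Delta^\dagger=\delta+\varepsilon+\min\{\varepsilon_D,\Lambda^\dagger(\varepsilon)\}$ is attained at polynomial cost. For an absolute $c>0$ and every $N$,
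$$
\mathfrak R_N(\mathcal P^\dagger(\varepsilon_DI))\ge\frac{c\,\eta^2\,\Delta^\dagger}{\ell+\log(1+b_1/\varepsilon)}.
$$

*Proof.* Part 1 is proved in Appendix A. Together with Lemma 4.1, it gives the upper bound in Part 2. The lower bound is proved in Appendix B. ∎

For $b_j=j^{-p}$ we have $\Lambda_B(\varepsilon)\asymp\varepsilon^{2p/(2p+1)}$. If $p>1/2$, then $\bar b_n\asymp n^{-p-1/2}$, so $\Lambda^\dagger(\varepsilon)\asymp\varepsilon^{(2p+1)/(2p+3)}$. Together with Theorem 3.2 and Corollary 4.5, this gives the table in the introduction.

**Remark 5.2 (Unknown error levels).** The method of Lemma 4.1 and the two value-only methods depend on $\delta$, $\varepsilon$ and $\varepsilon_D$ only through $\Delta$. One can run them for $\Delta=b_1,b_1/2,\dots$ and keep the output with the smallest surrogate residual. Its true residual exceeds the best among these outputs by at most $2(\delta+\varepsilon)$. Once the budget covers the optimal level, the three errors therefore need not be known. The a priori radius is still required.

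## 6. Derivative-informed training along finitely many directions

Let $b_j=j^{-p}$ with $p>0$. For $0<a\le p$, we measure the reconstruction error in the norm
$$
\|h\|_{-a}^2=\sum_jj^{-2a}\langle h,\phi_j\rangle^2 .
$$
Thus $a$ is the smoothness of the solution and $p-a$ is the degree of ill-posedness.

We model ideal supervision by requiring $J(m)=DF(m)$ on a prescribed subspace $H$ of dimension $r\ge0$, for every $m$. Fix $\varepsilon_D>0$ and $K_0\ge3^p$. Consider the instances of $\mathcal P(\varepsilon_DI)$ that have this property and satisfy
$$
\|B(m-m')\|\le K_0\|F(m)-F(m')\|\quad\text{on }\mathbb B_4. \tag{15}
$$

**Corollary 6.1 (Reconstruction rates).** Put
$$
\Delta_r=\delta+\varepsilon+\min\bigl\{\varepsilon_D,\ (r+1)^{-p},\ \varepsilon^{2p/(2p+1)}\bigr\}.
$$
If $H=X_r$, a method of polynomial cost achieves $\mathbb E\|\widehat m-m^\dagger\|_{-a}\le C_1\Delta_r^{a/p}$. For every $H$ of dimension $r$, every method with budget $N$ has worst-case expected error at least $c_1\ell^{-a}\Delta_r^{a/p}$. The constants depend only on $a$, $p$, $\eta$ and $K_0$.

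*Proof.* The three terms in the minimum are reached by Lemma 4.1 with $J$, by Lemma 4.1 with $JP_{X_r}$, and by Theorem 4.4 with $J=0$. The upper bound follows from (15), Jensen's inequality, and
$$
\|h\|_{-a}\le\|h\|^{1-a/p}\|Bh\|^{a/p}.
$$

For the lower bound, (4) with $j=\lfloor(\delta+\varepsilon)^{-1/p}\rfloor$ gives an error of order $(\delta+\varepsilon)^{a/p}$. Next, let
$$
d=\Bigl\lceil\max\bigl\{64\ell,\ r,\ (2/\varepsilon_D)^{1/p},\ (12\sqrt\ell/\varepsilon)^{2/(2p+1)}\bigr\}\Bigr\rceil,\qquad \beta=(3d)^{-p}.
$$
Choose a $d$-dimensional subspace $V\subset H^\perp\cap\operatorname{span}\{\phi_{d+1},\dots,\phi_{3d}\}$. Form $\widetilde B$ from $B$ by replacing $b_{d+1},\dots,b_{3d}$ with $\beta$. Use the construction of Theorem 3.2 with $\tau=t$ and $\theta=4\theta_0$.

The resulting linear map satisfies Assumption 2.1 and (15). By (5), the surrogate has the required accuracy, and its derivative is exact on $H$. With probability at least $1/2$ we have $|\langle w,\widehat m\rangle|\le1/2$, and then $\|\widehat m-w\|_{-a}\ge(3d)^{-a}/2$. Finally, $d^{-p}$ is at least a constant times $\ell^{-p}$ times the minimum in $\Delta_r$. ∎

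Suppose that $\delta\le\varepsilon$ and that no useful bound is known outside the supervised directions, say $\varepsilon_D\ge1$. With $H=X_r$, there are three regimes, up to logarithms.

- For $r\le\varepsilon^{-2/(2p+1)}$, supervision does not improve the rate $\varepsilon^{2a/(2p+1)}$. This is the minimax rate for white noise of intensity $\varepsilon$ (Cavalier, 2008), although the surrogate error is bounded in norm.
- For $\varepsilon^{-2/(2p+1)}\le r\le\varepsilon^{-1/p}$, the rate is $r^{-a}$.
- For $r\ge\varepsilon^{-1/p}$, the rate is $\varepsilon^{a/p}$, as for deterministic noise.

The first regime is consistent with the experiments of Gai et al., although a worst-case theorem does not predict the behaviour of a particular benchmark. Directions computed from the exact forward map, such as the Fisher directions of Park et al. (2026), carry extra information and are not covered by the lower bound.

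## 7. Conclusions

Under uniform error bounds, the derivative term in the analysis of surrogate Landweber iteration is essentially unavoidable for deterministic methods of polynomial cost. Randomisation replaces it by an explicit balance between value error and spectral decay. Under the classical cone condition, this balance also determines when supervision along prescribed directions begins to help.

Some gaps remain. Our upper and lower bounds differ by logarithms. The evaluation counts are polynomials of high degree, and we have not tested the methods numerically. Under (TCC†), we have determined the optimal level for operator-norm derivative bounds but not for general $S$. For methods that can read the surrogate, the hardness exponent $4p/(4p+1)$ does not match the attainable exponent $2p/(2p+1)$.

## Appendix A. Proof of the upper bound in Theorem 5.1

The method replaces the adjoint direction by the displacement of a confined Metropolis chain, in the spirit of local entropy methods (Chaudhari et al., 2017). The chain need not mix. We use only approximate stationarity, following Balasubramanian et al. (2022) and Liu et al. (2024), together with a test vector field of the kind used by Zhang et al. (2017).

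### A.1 The method

Let $n\ge1$ be the smallest integer with $\bar b_n\le\Delta$. Then $\varepsilon n\le\Delta$ and $n\le\max\{1,q(\Delta)\}$. In this appendix, set
$$
q=n+n^2,\quad \Delta'=4\Delta,\quad M=b_1/\Delta',\quad \Gamma=400n^3M,\quad h=\frac1{8\Gamma},\quad T=\lceil10^6n^2\Gamma^3\rceil .
$$
If $M<1$, return $0$. Otherwise work in $X_q$, and put
$$
f(x)=\|F(x)-y^\delta\|,\qquad g(x)=\|G(x)-y^\delta\|,\qquad \bar z=\operatorname{Proj}_{\mathbb B_3}z .
$$
For a centre $m\in\mathbb B_1\cap X_q$, define
$$
U(z)=\frac{n}{\Delta'}f(m+\bar z)+\frac32n^2\|\bar z\|^2+\Gamma(\|z\|-3)_+ .
$$
Define $\widetilde U$ in the same way with $g$ in place of $f$. Then $|U-\widetilde U|\le1/4$.

Let $\mathsf K$ be the Metropolis kernel for $\pi\propto e^{-\widetilde U}$ with proposal $z+h\xi$, where $\xi$ is uniform on the unit sphere. Start the lazy chain $(I+\mathsf K)/2$ from the uniform law on the unit ball. Stop it at an independent uniform time in $\{0,\dots,T-1\}$.

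Starting from $m_0=0$, let $z_k$ be the outcome of a fresh run with centre $m_k$, and update
$$
m_{k+1}=\operatorname{Proj}_{\mathbb B_1}\Bigl(m_k+\frac{\bar z_k}{9n}\Bigr),\qquad 0\le k<9n^2. \tag{16}
$$
Return the point $m_k+\bar z_k$ with the smallest value of $g$. This takes $O(n^{13}M^3)$ evaluations.

### A.2 A pointwise inequality

Let $m^*=P_{X_q}m^\dagger$ and $e=m-m^*$, so that $\|e\|\le2$. Assumption 2.1, condition (TCC†) and $b_{q+1}\le\bar b_n$ imply that, almost everywhere,
$$
\langle\nabla f(x),x-m^*\rangle\ge\gamma f(x)-3\Delta',\qquad |\langle\nabla f(x),v\rangle|\le\|Bv\|\quad(v\in X_q). \tag{17}
$$
On the set $\{f=0\}$ these hold because $\nabla f=0$ there almost everywhere. Define
$$
u(z)=n\langle\bar z,e\rangle,\qquad \Theta(z)=\frac{\gamma f(m+\bar z)}{4\Delta'}+3u(z)-77 .
$$

**Lemma A.1.** There is a Lipschitz field $v$ with $\|v\|\le10$ such that $\mathcal D=\langle\nabla U,v\rangle-\operatorname{div}v$ satisfies
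$$
\varpi\,\mathcal D(z)\ge n\,\Theta(z)\quad\text{for almost every }z\text{ and every }\varpi\in[1/2,2].
$$

*Proof.* Let $E=B^2(B^2+n\Delta'^2I)^{-1}$ on $X_q$. Computing in the eigenbasis gives
$$
\operatorname{tr}E\le2n,\qquad \|B(I-E)z\|^2\le n\Delta'^2\langle Ez,z\rangle .
$$

For $\|z\|\le3$, set
$$
\psi=\min\{1,(\|z\|-1)_+\},\qquad E_z=E+\psi(I-E),\qquad \alpha=\langle E_zz,z\rangle^{1/2},
$$
and define
$$
v_0=e+E_zz=(m+z-m^*)-(1-\psi)(I-E)z .
$$
We have $\psi\le\alpha^2$, $\|E_zz\|\le\alpha$ and $q\le2n^2$. By (17),
$$
\langle\nabla U,v_0\rangle\ge n(\gamma f/\Delta'-3)-n^{3/2}\alpha+3nu+3n^2\alpha^2,
\qquad
\operatorname{div}v_0\le2n+2n^2\alpha^2+2 .
$$

Let $\lambda$ equal $1/2$ for $u\le-1$, equal $2$ for $u\ge1$, and be affine in $u$ in between. Put $v=\lambda v_0$. Then
$$
\langle\nabla\lambda,v_0\rangle\le\tfrac34n(4+2\alpha)\le\lambda(6n+3n\alpha).
$$
Since $n^2\alpha^2-4n^{3/2}\alpha\ge-4n$, we obtain
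$$
\mathcal D\ge\lambda n\,(\gamma f/\Delta'+3u-17).
$$
The factor $\varpi\lambda$ lies in $[1/4,4]$. It is at least $1$ when $u\ge1$ and at most $1$ when $u\le-1$. Thus $\varpi\lambda u\ge u-3$, which proves the claim on $\mathbb B_3$.

Outside $\mathbb B_3$, set $v(z)=v(\bar z)=\lambda(e+\bar z)$. Its outward radial component is at least $1/2$. On $\mathbb B_3$, the Lipschitz constants of $U$ and $v$ are at most $nM+9n^2$ and $16n$. Outside $\mathbb B_3$ we therefore have
$$
\mathcal D\ge\Gamma/2-10(nM+9n^2)-16nq\ge68n^3M .
$$
This suffices, because $\Theta\le\frac32M+18n$. ∎

### A.3 Approximate stationarity

**Lemma A.2.** The stopped state $z$ satisfies $\mathbb E\,\Theta(z)\le2$.

*Proof.* Let $p_t$ be the density of the lazy chain at time $t$ with respect to $\pi$, and let $\mathcal E_t=\int p_t\log p_t\,d\pi$. Since $\widetilde U\ge\Gamma(\|z\|-3)_+$, the normalising constant of $\pi$, divided by the volume of the unit ball, is at most
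$$
\int_0^\infty(3+s)^q\,\Gamma e^{-\Gamma s}\,ds\le2\cdot3^q .
$$
On the unit ball, $\widetilde U\le6nM+\frac32n^2+\frac14$. Hence $\mathcal E_0\le\Gamma$.

Write $\mathsf P=(I+\mathsf K)/2$. The relative entropy of $p_t(x)\pi(dx)\mathsf P(x,dy)$ with respect to $p_{t+1}(y)\pi(dx)\mathsf P(x,dy)$ equals $\mathcal E_t-\mathcal E_{t+1}$. The triangle inequality and Pinsker's inequality give
$$
\iint|p_t(x)-p_t(y)|\,\pi(dx)\mathsf K(x,dy)
\le2\iint|p_t(x)-p_{t+1}(y)|\,\pi(dx)\mathsf P(x,dy)
\le2\sqrt{2(\mathcal E_t-\mathcal E_{t+1})}. \tag{18}
$$

The function $U$ is $2\Gamma$-Lipschitz. Therefore $e^{\widetilde U(x)-U(y)}\in[1/2,2]$ whenever $\|x-y\|\le h$. For such pairs, define
$$
\Phi(x,y)=e^{\max\{\widetilde U(x),\widetilde U(y)\}}\Bigl\langle\frac{y-x}h,\ v(x)e^{-U(x)}+v(y)e^{-U(y)}\Bigr\rangle .
$$
This function is antisymmetric and bounded by $40$. Reversibility of $\mathsf K$ and (18), averaged over $t<T$, yield
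$$
\Bigl|\mathbb E\int\Phi(z,y)\,\mathsf K(z,dy)\Bigr|\le40\sqrt{2\Gamma/T}.
$$

The acceptance probability times the exponential prefactor in $\Phi$ is $e^{\widetilde U(x)}$. The term containing $v(x)$ then has mean zero. Let $\zeta$ be uniform on the unit ball. The divergence theorem and Lemma A.1 give
$$
\int\Phi(x,y)\,\mathsf K(x,dy)
=-\frac hq\,\mathbb E_\zeta\bigl[e^{\widetilde U(x)-U(x+h\zeta)}\mathcal D(x+h\zeta)\bigr]
\le-\frac{hn}q\bigl(\Theta(x)-1\bigr).
$$
In the last step we used that $\Theta$ is $\Gamma$-Lipschitz. Combining the last two displays gives $\mathbb E\Theta\le1+640n\Gamma\sqrt{2\Gamma/T}\le2$. ∎

### A.4 The outer iteration

Let $e_k=m_k-m^*$. By (16),
$$
\|e_{k+1}\|^2\le\|e_k\|^2+\frac2{9n}\langle\bar z_k,e_k\rangle+\frac1{9n^2}.
$$
Since $\|e_0\|\le1$, the average of $\langle\bar z_k,e_k\rangle$ over $k<9n^2$ is at least $-1/n$. Apply Lemma A.2 conditionally on $m_k$ and average over $k$. This gives
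$$
\frac1{9n^2}\sum_{k<9n^2}\mathbb E f(m_k+\bar z_k)\le328\,\Delta'/\gamma .
$$
Selecting by $g$ and passing from $y^\delta$ to $y^\dagger$ adds at most $2\varepsilon+\delta$. ∎

## Appendix B. Proof of the lower bound in Theorem 5.1

The construction is an explicit $C^1$ counterpart, adapted to (TCC†), of the convex examples of Risteski and Li (2016). Its values lie in a fixed line of $Y$, and the data are zero.

**Step 1: the forward map.** Let $d\ge d_N$, $V=X_d$ and $\theta=4\sqrt{\ell/d}$, so that $\theta\le\eta/3$. Let $\beta>0$, and let $k\ge1$ satisfy $3k\theta\le\eta$. For a unit vector $w\in V$ and $x=P_Vm$, put
$$
t=\langle w,x\rangle,\qquad \nu=\bigl((1-t)^2+k^2\|x-tw\|^2\bigr)^{1/2},\qquad \sigma=\frac{kt}{\theta\nu}.
$$
We have $\|\nabla\nu\|\le k$. Where $|\sigma|\le2$, we have $|t|\le2\nu/3$. Hence $\nu\ge3/5$ and $\|\nabla\sigma\|\le2k/(\theta\nu)$ in that region.

Choose an odd $C^1$ function $\chi$ with $0\le\chi'\le1$, equal to the identity on $[-1,1]$ and equal to $3/2$ on $[2,\infty)$. Let $\varphi(\nu)=\nu$ for $\nu\ge1/2$, and let $\varphi(\nu)=\nu(2\nu e^{1-2\nu})^\eta$ otherwise. Define
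$$
F=\beta\,\varphi(\nu)\,W,\qquad W=\bigl(1+\theta^2(1-k^{-2})\chi(\sigma)^2\bigr)^{1/2}.
$$
The factor $W$ is constant for $\nu<3/5$, and $\varphi'(0)=0$. Thus $F$ is $C^1$, $F(w)=0$ and $\|\nabla F\|\le4\beta k$. We take $m^\dagger=w$.

Write $\partial=\langle x-w,\nabla\rangle$. Then $\partial\nu=\nu$ and $\partial\sigma=-k/(\theta\nu)$. Consequently,
$$
|\partial\log\varphi(\nu)-1|\le\eta\,\mathbf 1_{\{\nu<1/2\}},\qquad
|\partial\log W|\le3k\theta\,\mathbf 1_{\{|\sigma|\le2\}} .
$$
The two sets are disjoint. Hence $|\partial F-F|\le\eta F$, which is (TCC†).

**Step 2: the surrogate.** The decoy is $F_0=\beta(1+k^2\|x\|^2)^{1/2}$. On $\{|\sigma|\le1\}$, direct expansion gives $F_0^2-F^2=2\beta^2t$. Since $F\ge\beta\nu$ there, the difference $F_0-F=2\beta^2t/(F_0+F)$ satisfies
$$
|F_0-F|\le2\beta\theta/k,\qquad \|\nabla(F_0-F)\|\le11\beta .
$$

Let $\psi:\mathbb R\to[0,1]$ be $C^1$, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$, with $|\psi'|\le3$. Put $G=F+\psi(\sigma)(F_0-F)$. Then
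$$
|G-F|\le2\beta\theta/k,\qquad \|\nabla G-\nabla F\|\le35\beta .
$$

On the event (3), each $m_i$ satisfies $|t|\le\theta\|x\|/4$ and $\nu\ge k\|x\|/2$, so $|\sigma|\le1/2$. At such points $G$ agrees with $F_0$ to first order, and $F\ge\beta/2$. Thus $\mathfrak R_N\ge\beta/4$ whenever the instances are admissible.

With $k=\max\{1,2\beta\theta/\varepsilon\}$, admissibility follows from
$$
\beta\le\frac{\varepsilon_D}{35},\qquad
\beta\le\frac{\eta\varepsilon d}{96\ell},\qquad
\beta\le\frac{b_d}4,\qquad
\beta^2\le\frac{\varepsilon b_d}{32}\sqrt{\frac d\ell}. \tag{19}
$$
Indeed, the choice of $k$ bounds the value error, and the first inequality bounds the derivative error. The second gives $3k\theta\le\eta$. The last two give $4\beta k\le b_d$.

**Step 3: the dimension.** Let $n+1$ be the first index with $\varepsilon(n+1)\ge\bar b_{n+1}$. Then $\Lambda^\dagger(\varepsilon)\le2\varepsilon(n+1)$. If $n<d_N$ or $\varepsilon_D=0$, the claim follows from Part 1 of Theorem 3.2, applied with $S=0$.

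Otherwise $\bar b_n>\varepsilon n$, and in particular $n<b_1/\varepsilon$. Put $\ell'=\ell+\log(1+b_1/\varepsilon)$. Since $\sum_{j=n+1}^{n+n^2}j^{-1}\le\log(1+n)\le\ell'$, some $d\in(n,n+n^2]$ satisfies $db_d^2\ge n^2\bar b_n^2/\ell'$. For this $d$,
$$
b_d\sqrt d\ge\frac{\varepsilon n^2}{\sqrt{\ell'}},\qquad b_d\ge\frac{\varepsilon n}{\sqrt{2\ell'}} .
$$
The choice $\beta=\min\{\varepsilon_D/35,\ \eta\varepsilon n/(96\ell')\}$ therefore satisfies (19). Combining $\mathfrak R_N\ge\beta/4$ with $\mathfrak R_N\ge\delta+\varepsilon$ and $\Lambda^\dagger(\varepsilon)\le4\varepsilon n$ completes the proof. ∎

## References

- K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
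- A. Behroozi, C. Shen, D. Kifer and K. Lawson. Sensitivity-constrained neural operators for data-efficient forward and inverse modeling of partial differential equation systems. arXiv:2608.29888, 2026.
- A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.
- L. Cavalier. Nonparametric statistical inverse problems. *Inverse Problems* 24, 2008.
- P. Chaudhari et al. Entropy-SGD: biasing gradient descent into wide valleys. *ICLR*, 2017.
- S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- K. Gai, M. A. Iglesias, S. Lu and F. Werner. Neural operator surrogates for Landweber iteration in solving inverse problems. arXiv:2611.10865, 2026.
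- V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory* 45, 1999.
- M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.
- M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.
- R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. *CCC*, 1999.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- J. C. H. Lee and P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.
- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.
- T. O'Leary-Roseberry, P. Chen, U. Villa and O. Ghattas. Derivative-informed neural operator: an efficient framework for high-dimensional parametric derivative learning. *J. Comput. Phys.* 496, 2024.
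- J. Park, G. Bruer, H. T. Erdinc, R. R. Arockiasamy, N. Chandramoorthy and F. J. Herrmann. Fisher-informed neural operators for PDE-constrained inversion. arXiv:2612.41307, 2026.
- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.
- A. Saha and A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. *AISTATS*, 2011.
- Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NIPS*, 2015.
- L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
- Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.
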